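# A Curvature Threshold for Causal Bias Quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal bias of a continuous treatment is the gap between a regression slope and the causal effect. In a given structural causal model it is a posterior expectation over all latent variables. We determine, up to a constant factor, how nonlinear a model with Gaussian noise can be if this expectation is to be guaranteed computable. We define a curvature $\kappa$ for models of size $N$. If $\kappa\le c/\sqrt{\log N}$, the bias and its mean square can be estimated in polynomial time, on every graph and for every adjustment set, although the posterior need not be log-concave. For every $K>1/\sqrt2$ there are models with $\kappa\le K/\sqrt{\log N}$ in which even the sign of the bias takes $\exp(N^{\Omega(1)})$ evaluations to find. The positive result rests on a general principle: to sample a posterior, it suffices that, as the data are revealed, its log-density stays strongly concave at the single latent point that generated them.

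## 1 Introduction

A predictive model describes how the expected outcome $Y$ varies with a treatment $X$ at fixed covariates $O$. Part of this slope is causal. The rest comes from hidden confounders and from conditioning on mediators or colliders. Detommaso et al. (2021) call the second part the *causal bias*, and express it as a posterior expectation in a structural causal model (SCM). They propose to use it for choosing among imperfect adjustment sets and for regularizing nonlinear models.

Consider, for instance, a study that relates a dose to recovery and records hundreds of laboratory values. Each value responds to the dose, to earlier values, and to unmeasured aspects of the patient's condition. Even with a complete model of these mechanisms, finding the bias means averaging over all hidden states compatible with the record. These states may form many separate groups, each implying a different bias.

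Detommaso et al. carry out this average by a Laplace approximation or by importance sampling. The first comes without an error bound. The cost of the second grows exponentially with the information that the covariates carry (Chatterjee & Diaconis, 2018). For which nonlinear models can the bias actually be quantified?

We answer this in terms of a curvature of the structural equations. Below a threshold, annealed Langevin dynamics finds the bias in polynomial time. A constant factor above it, no algorithm can.

### 1.1 Related Work

Sensitivity analysis bounds the bias from assumed strengths of confounding (Cinelli & Hazlett, 2020), whereas we compute it in a specified model. Neural causal models with latent confounders are commonly fitted by variational approximation (Ashman et al., 2023). Gu et al. (2025) study computational limits for a different causal task, the search for invariant predictors.

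Approximate inference in Bayesian networks is NP-hard (Dagum & Luby, 1993), and posterior sampling under general priors is cryptographically hard (Gupta et al., 2024). Bandeira et al. (2023) exhibit nonlinear regression posteriors on which local samplers fail from a cold start. Like Gupta et al., we hide a hard-to-invert function in the model. What is new is that this can be done with Gaussian latents and vanishing curvature.

Existing polynomial guarantees assume log-concavity (Dalalyan, 2017), a starting point inside a region of convexity (Nickl & Wang, 2024), a particular random ensemble (El Alaoui et al., 2022), or a bound on the Wasserstein action of an annealing path (Guo et al., 2025). To our knowledge, none follows from a condition at the data-generating point alone.

Our sampler has familiar ingredients. It adds observations one at a time (Chopin, 2002) and reveals each through Brownian noise, as in stochastic localization (Eldan, 2013) and in the annealing of Xun et al. (2025) for linear measurements. The analysis uses synchronous coupling and Tropp's (2012) matrix Laplace transform. Beltrán & Pardo (2011), in work on polynomial systems, used the idea of following a path along which a problem and its solution keep a known joint law.

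### 1.2 Preliminaries

Let $V=(V_1,\dots,V_m)$ list the scalar treatment $X$ and the coordinates of $O$ in a topological order of an acyclic SCM, and write $v=(x,o)$. The covariates may include confounders, mediators and colliders. Let $L\in\mathbb R^n$ collect the exogenous variables of all other nodes, including $Y$. Each $V_j$ has its own exogenous variable $U_j$, in which its equation is invertible.

After substituting the equations of the latent nodes, the following are functions of $(v,l)$:

- the outcome $g(v,l)$;
- the unit-level effect $e(v,l)$, which is the derivative at $x$ of the unit's potential outcome;
- the score $\varsigma(v,l)=\partial_x\log p(v\mid l)$.

The average partial effect on the treated and the causal bias, as defined by Detommaso et al., are
$$\mathcal C(v)=\mathbb E[e\mid v],\qquad \mathcal B(v)=\partial_x\mathbb E[Y\mid v]-\mathcal C(v).$$
We call $\mathcal R=\mathbb E[\mathcal B(V)^2]$ the *causal regularizer*. We assume that both integrals in Bayes' formula for $\mathbb E[Y\mid v]$ can be differentiated in $x$ under the integral sign. The quotient rule then gives a version of their covariance formula,
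$$\mathcal B(v)=\mathbb E[\partial_xg-e\mid v]+\operatorname{Cov}(g,\varsigma\mid v).\tag{1}$$

An *evaluation* returns the values and derivatives of the structural equations, conditional densities and functions above, at a point chosen by the algorithm. Arithmetic operations and Gaussian or uniform draws have unit cost. The symbol $\nabla$ differentiates in $l$, $\|\cdot\|$ is the operator norm, and $\mathrm{TV}$ is total variation distance.

## 2 Curvature, estimation and hardness

In this section we (i) define the curvature of an SCM; (ii) show that small curvature makes the bias computable; and (iii) show that the order of the threshold cannot be improved.

### 2.1 A measure of nonlinearity for structural equations

**Assumption 2.1.** $L\sim\mathcal N(0,I_n)$. Apart from at most $d$ *exempt* variables, every observed variable is *regular*, meaning that
$$V_j=f_j(V_{<j},L)+U_j,\qquad U_j\sim\mathcal N(0,1).$$

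Latent nodes need not have additive noise. Nor do exempt variables, which may include the treatment. A known noise scale or monotone link can be removed by transforming the covariate.

**Assumption 2.2.** The model has *size* $N\ge2$, in the following sense.

(a) $n,m\le N$. Each $f_j$ is $C^3$ in $l$, with $\|\nabla^kf_j(v,l)\|\le N(1+|l|)$ for $k=1,2,3$.

(b) Each exempt variable has conditional density at most $N$ and satisfies $\mathbb E|V_j|\le N$.

(c) The functions $g,\partial_xg,e,\varsigma$, evaluated at $(V,L)$, have $L^8$ norm at most $N$.

**Definition 2.3.** Let indices range over the regular variables, and put
$$\mathcal I_j=I+\sum_{i<j}\nabla f_i\nabla f_i^\top.$$
The *curvature* $\kappa$ is the smallest nonnegative number such that, for all $j$, $v$ and $l$,
$$\sum_{i\le j}\nabla^2f_i\;\mathcal I_i^{-1}\,\nabla^2f_i\ \preceq\ \kappa^2\,\mathcal I_j.\tag{2}$$
The *absolute curvature* is $\bar\kappa=\sup_{v,l}\big\|\sum_i(\nabla^2f_i)^2\big\|^{1/2}$.

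The matrix $\mathcal I_j$ is the prior precision plus the information supplied by earlier variables. Thus $\kappa$ measures nonlinearity on the scale of the remaining uncertainty, in the spirit of Bates & Watts (1980). Since $\mathcal I_j\succeq I$, we have $\kappa\le\bar\kappa$. Equations that are linear in $l$ have zero curvature, however they depend on observed parents.

### 2.2 Estimation below the threshold

**Theorem 2.4.** *For every $d$ there are constants $c,C>0$ and a randomized algorithm with the following property. Let $0<\varepsilon<1/2$, and let an SCM satisfy Assumptions 2.1–2.2 with*
$$\kappa\le\frac{c}{\sqrt{\log(N/\varepsilon)}}.$$
*Using at most $(N/\varepsilon)^C$ evaluations and operations, the algorithm does each of the following with probability at least $1-\varepsilon$.*

1. *Given $V$ drawn from the model, it estimates $\mathcal B(V)$, or $\mathcal C(V)$, to within $\varepsilon$.*
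2. *It estimates $\mathcal R$ to within $\varepsilon$.*

*Proof.* See Appendix A.3.

The algorithm averages (1) over approximate posterior samples. We describe the sampler for $d=0$. Exempt variables are added afterwards by rejection sampling.

**Revealing the data.** Fix an integer $M\ge N$ and set
$$J=M^{26},\qquad h=M^{-86},\qquad T_0=M/h.$$
Draw independent standard Brownian bridges $\beta_j$ on $[0,1]$, and put $W_j(\tau)=\tau V_j+\beta_j(\tau)$. At stage $r=0,\dots,mJ$, let $\tau_j$ be $r/J-j+1$ clipped to $[0,1]$, and define
$$H_r(l)=\frac{|l|^2}2+\sum_{j}\Big(\frac{\tau_j}2f_j(V_{<j},l)^2-W_j(\tau_j)\,f_j(V_{<j},l)\Big).\tag{3}$$
Up to normalization, $e^{-H_0}$ is the prior and $e^{-H_{mJ}}$ is the posterior.

**Following the data.** Start at $\hat L_0=0$. For each stage $r$ in turn, make $T_0$ Langevin steps
$$\hat L_{t+1}=\hat L_t-h\nabla H_r(\hat L_t)+\sqrt{2h}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I).$$
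The output $\hat L$ is the last state plus independent $\mathcal N(0,M^{-10}I)$ noise.

**Theorem 2.5 (convexity at the truth suffices).** *There is an absolute constant $M_0$ such that the following holds under Assumptions 2.1 and 2.2(a), with $d=0$ and $M\ge\max(N,M_0)$. Let $L$ be the latent vector that generated $V$. If*
$$\mathbb P\big(\nabla^2H_r(L)\not\succeq\tfrac12I\big)\le M^{-143}\quad\text{for every }r,\tag{4}$$
*then $\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat L\mid V),\mathrm{Law}(L\mid V)\big)\le1/M$.*

*Proof.* See Appendix A.1.

The algorithm never sees $L$, and (4) allows the posterior to have many modes. The proof introduces, for every stage $r$, a fictitious chain that starts at $L$, uses $H_r$ forever, and shares the algorithm's noise. Since $L$ is an exact posterior sample at every stage, all these chains are stationary. So, with high probability, they only visit points of convexity. Neighbouring chains then stay close, and the algorithm passes from each to the next.

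It remains to connect (4) with the curvature.

**Proposition 2.6.** *Under Assumptions 2.1 and 2.2(a) with $d=0$, for every $r$,*
$$\mathbb P\big(\nabla^2H_r(L)\not\succeq\tfrac12I\big)\le nm\,e^{-1/(8\kappa^2)}.$$

*Proof.* See Appendix A.2.

**Remark 2.7.** (i) The probability in Theorem 2.4(1) includes the draw of $V$. If the data come from a law whose density is at most $w$ times that of the model, the failure probability is at most $w\varepsilon$. (ii) The exponents above are chosen to make the proof easy to check. They establish polynomial time and are far too large to serve as tuning advice.

### 2.3 Hardness above the threshold

**Theorem 2.8.** *For every $K>1/\sqrt2$ there is $a>0$ such that, for all large $N$, there is a family of SCMs with smooth equations that satisfy Assumptions 2.1–2.2 with*
$$d=0,\qquad \kappa\le\bar\kappa\le\frac K{\sqrt{\log N}},\qquad \mathbb EY^2\le1,\qquad\mathcal C\equiv0,$$
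*and have the following property. A randomized algorithm needs at least $\exp(N^a)$ evaluations to perform either task below with probability $2/3$ on every member of the family.*

1. *Given $V$ drawn from the model, estimate $\mathcal B(V)$ to within $1/4$. On a subfamily where $|\mathcal B(V)|\to1/2$ in probability, this holds even for finding its sign.*
2. *Estimate $\mathcal R$ to within $1/10$.*

*Proof.* See Appendix A.4.

The construction has three layers of covariates. The first shows that a few latent variables are large, without showing their signs. The second ties these variables into groups. Each group then has two possible states, which lie so far apart that the third layer can encrypt them with almost no curvature.

**Remark 2.9.** The constant $1/\sqrt2$ marks the point up to which a bound on $\bar\kappa$ guarantees convexity at the truth. With $I$ in place of every $\mathcal I_j$, the proof of Proposition 2.6 gives
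$$\mathbb P\big(\nabla^2H_r(L)\not\succeq(1-t)I\big)\le n\,e^{-t^2/(2\bar\kappa^2)}.$$
If $\bar\kappa\le K/\sqrt{\log N}$ with $K<1/\sqrt2$, this tends to zero for some $t<1$. Condition (4) asks for faster decay, which is why the constant in Theorem 2.4 is smaller.

**Remark 2.10.** If one-way permutations exist, access to the source code does not help. Appendix A.4 also gives explicit equations of the same curvature for which no polynomial-time algorithm finds the sign of the bias.

## 3 Examples

### 3.1 Strong linear effects with local nonlinearities

Suppose that
$$f_j=a_j(v_{<j})+\langle b_j(v_{<j}),l\rangle+\eta\,q_j(v_{<j},l),\qquad\|\nabla^2q_j\|\le1,$$
and that each latent coordinate enters at most $\Delta$ of the functions $q_j$. The matrix $(\nabla^2q_j)^2$ is dominated by the projection onto the coordinates that enter $q_j$. Hence $\kappa\le\eta\sqrt\Delta$.

For models of size $N$, Theorem 2.4 therefore applies whenever $\eta\le c/\sqrt{\Delta\log(N/\varepsilon)}$. The linear coefficients may be polynomially large, and the graph may have any depth or treewidth.

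### 3.2 Strongly nonlinear covariates

Small curvature does not require nearly linear equations. Let the covariates come in blocks $b=1,\dots,\lfloor\log_8N\rfloor$. For an amplitude $A\ge1$, block $b$ has the equations
$$A\cos\big(2^b\langle u,l\rangle/A+\phi_u\big),\qquad A\sin\big(2^b\langle u,l\rangle/A+\phi_u\big),$$
where $u$ runs through an orthonormal basis. The basis and phases may depend on earlier blocks and on an exempt treatment.

Block $b$ adds $4^bI$ to the information, and its squared Hessians sum to $16^bA^{-2}I$. Within block $b$ we thus have $\mathcal I_j\succeq4^{b-1}I$, and the left side of (2) is at most
$$\sum_{b'\le b}\frac{16\cdot4^{b'-1}}{A^2}\,I\ \preceq\ \frac{64}{3A^2}\,\mathcal I_j.$$
So $\kappa\le5/A$, and an amplitude of order $\sqrt{\log(N/\varepsilon)}$ suffices. Here the covariates oscillate at polynomially high frequencies, and the log-likelihood is a trigonometric sum in $n$ variables.

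## 4 Conclusion and future direction

For SCMs with Gaussian noise, the curvature at which causal bias quantification can become intractable is of order $1/\sqrt{\log N}$. The same threshold governs the bias at a data point and the causal regularizer. Across it, the worst-case cost changes from polynomial to exponential in a power of $N$.

We have not determined the constant. Remark 2.9 suggests $1/\sqrt2$ for the absolute curvature. A proof would have to allow the sampler occasional visits to points where convexity fails.

## References

Ashman, M., Ma, C., Hilmkil, A., Jennings, J., and Zhang, C. Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*, 2023.

Bandeira, A. S., Maillard, A., Nickl, R., and Wang, S. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A*, 381, 2023.

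Bates, D. M. and Watts, D. G. Relative curvature measures of nonlinearity. *J. R. Stat. Soc. B*, 42, 1980.

Beltrán, C. and Pardo, L. M. Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.*, 11, 2011.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

Chopin, N. A sequential particle filter method for static models. *Biometrika*, 89, 2002.

Cinelli, C. and Hazlett, C. Making sense of sensitivity: Extending omitted variable bias. *J. R. Stat. Soc. B*, 82, 2020.

Dagum, P. and Luby, M. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60, 1993.

Dalalyan, A. S. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*, 79, 2017.

Detommaso, G., Brückner, M., Schulz, P., and Chernozhukov, V. Causal bias quantification for continuous treatments. arXiv:2106.09762, 2021.

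El Alaoui, A., Montanari, A., and Sellke, M. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*, 2022.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

Goldreich, O. and Levin, L. A. A hard-core predicate for all one-way functions. *STOC*, 1989.

Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

Guo, W., Tao, M., and Chen, Y. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*, 2025.

Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

Nickl, R. and Wang, S. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.*, 26, 2024.

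Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Xun, Z., Gupta, S., and Price, E. Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*, 2025.

## A Proofs

### A.1 Proof of Theorem 2.5

Throughout, $M$ exceeds a sufficiently large absolute constant. Put $\Gamma=M^6$ and $\rho=1/(4\Gamma)$. The algorithm makes $T=(mJ+1)T_0\le2M^{114}$ steps. We suppress the argument $V_{<j}$ of $f_j$.

**Each stage is a posterior.** The processes $U_j(\tau)=\tau U_j+\beta_j(\tau)$ are independent Brownian motions, independent of $L$, and
$$W_j(\tau)=\tau f_j(L)+U_j(\tau),\qquad W_j(1)=V_j.$$
Let $\mathcal F_r$ be generated by the values $W_j(i/J)$ with $i/J\le\tau_j$ at stage $r$. The functions $H_0,\dots,H_r$ are $\mathcal F_r$-measurable. Given $L$ and the past, each new increment of $W_j$ is $\mathcal N(f_j(L)/J,1/J)$. By Bayes' formula, the law $\pi_r$ of $L$ given $\mathcal F_r$ has density proportional to $e^{-H_r}$.

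**The truth is a good point.** Call $z$ *$r$-good* if

- (G1) $\nabla^2H_r(z)\succeq I/2$;
- (G2) $\|\nabla^kH_r\|\le\Gamma$ on the unit ball around $z$, for $k=1,2,3$;
- (G3) $|\nabla H_r(z)-\nabla H_{r-1}(z)|\le\Gamma/\sqrt J$, when $r\ge1$.

The set of $r$-good points is determined by $\mathcal F_r$. Differentiating (3) gives
$$\nabla H_r(l)=l+\sum_j\Big(\tau_j\big(f_j(l)-f_j(L)\big)-U_j(\tau_j)\Big)\nabla f_j(l).\tag{5}$$

Suppose that $|L|\le M$, that all $|U_j(\tau_j)|\le M$, and that the Brownian increment added at stage $r$ is at most $M/\sqrt J$ in absolute value. By Gaussian tail bounds, this fails with probability at most $e^{-M}$.

On the unit ball around $L$, the first three derivatives of $f_j$ and the difference $|f_j(l)-f_j(L)|$ are then at most $2M^2$. So (5) and its first two derivatives have norm at most $M+1+5m(2M^2)^2\le\Gamma$, which gives (G2). At $z=L$, the difference in (G3) is the Brownian increment times one gradient $\nabla f_j(L)$, so (G3) holds as well. Together with (4),
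$$\mathbb P(L\text{ is not }r\text{-good})\le2M^{-143}.\tag{6}$$

**The fictitious chains.** Write $D_r(z)=z-h\nabla H_r(z)$. For each $r$, let $(G^r_t)_{0\le t\le T}$ be the Metropolis–Hastings chain with target $\pi_r$, initial state $G^r_0=L$ and proposals $D_r(G^r_t)+\sqrt{2h}\,\xi_t$. All chains use the algorithm's noises $\xi_t$. They also share independent uniform variables $\upsilon_t$, and accept when $\upsilon_t$ is at most the acceptance probability.

Given $\mathcal F_r$, chain $r$ starts from its invariant law. Hence (6) holds with $G^r_t$ in place of $L$, for every $t$. Let $E$ be the event that, for all $r$ and $t$,
$$G^r_t\text{ is }r\text{-good},\qquad|\xi_t|\le M,\qquad\upsilon_t\le1-2M^{-116}.$$
There are at most $5M^{141}$ pairs $(r,t)$, so a union bound gives $\mathbb P(E^c)\le15M^{-2}$. The next three steps take place on $E$.

**No proposal is rejected.** A proposal $z'$ from $z=G^r_t$ satisfies $|z'-z|\le h\Gamma+\sqrt{2h}M\le2M\sqrt h\le1$. Writing $H=H_r$, its log acceptance ratio is
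$$H(z)-H(z')+\tfrac12\langle z'-z,\nabla H(z)+\nabla H(z')\rangle+\tfrac h4\big(|\nabla H(z)|^2-|\nabla H(z')|^2\big).$$
The first three terms are the error of the trapezoid rule. By (G2), the whole expression is bounded in absolute value by
$$\tfrac1{12}\Gamma|z'-z|^3+\tfrac h2\Gamma^2|z'-z|\le2M^{13}h^{3/2}=2M^{-116}.$$
So the proposal is accepted, and $G^r_{t+1}=D_r(G^r_t)+\sqrt{2h}\,\xi_t$ for all $r$ and $t$.

**Neighbouring chains stay close.** If $z$ is $r$-good, then (G1) and (G2) give $I/4\preceq\nabla^2H_r\preceq\Gamma I$ on the ball of radius $\rho$ around $z$. Since $h\Gamma\le1$,
$$|D_r(z')-D_r(z)|\le(1-h/4)\,|z'-z|\qquad\text{whenever }|z'-z|\le\rho.\tag{7}$$
Fix $r\ge1$ and let $\delta_t=|G^r_t-G^{r-1}_t|$, so that $\delta_0=0$. If $\delta_t\le\rho$, apply (7) to $D_{r-1}$ at $G^{r-1}_t$, and apply (G3) at $G^r_t$. This gives
$$\delta_{t+1}\le(1-h/4)\,\delta_t+h\Gamma/\sqrt J.$$
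By induction, $\delta_t\le4\Gamma/\sqrt J\le\rho/2$ for all $t\le T$.

**The algorithm follows the chains.** We claim that, at the end of stage $r$, the algorithm is within $e^{-M/4}$ of chain $r$. For $r=0$ we have $D_0(z)=(1-h)z$, so the distance is $(1-h)^{T_0}|L|\le\Gamma e^{-M}$, using (G2).

Suppose the claim holds for $r-1$. The algorithm then begins stage $r$ within $e^{-M/4}+\rho/2\le\rho$ of chain $r$. During this stage both use the same map and the same noise. By (7), their distance shrinks by a factor of at most $(1-h/4)^{T_0}\le e^{-M/4}$, which proves the claim.

**From distance to total variation.** Let $\pi=\pi_{mJ}$, $H=H_{mJ}$ and $s=M^{-5}$. Given $V$, the point $G^{mJ}_T$ has the posterior law $\pi$. Two Gaussians with covariance $s^2I$ and centres $e^{-M/4}$ apart have total variation distance at most $e^{-M/4}/s$. Therefore
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat L\mid V),\ \pi*\mathcal N(0,s^2I)\big)\le15M^{-2}+M^5e^{-M/4}.$$
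Finally, $\|\pi(\cdot-y)-\pi\|_{L^1}\le\int|\langle y,\nabla H\rangle|\,d\pi$ for every $y$. Averaging over $y\sim\mathcal N(0,s^2I)$ and over $V$, and using (5),
$$\mathbb E\,\mathrm{TV}\big(\pi*\mathcal N(0,s^2I),\pi\big)\le s\,\mathbb E|\nabla H(L)|\le3M^{-2}.$$
The two bounds sum to at most $1/M$. ∎

### A.2 Proof of Proposition 2.6

The cases $r=0$ and $\kappa=0$ are immediate. Otherwise let $j$ be the last index with $\tau_j>0$, so that $\tau_i=1$ for $i<j$. Evaluate all derivatives at $L$, and write $A_i=\nabla^2f_i$ and $\zeta_i=U_i(\tau_i)$. By (5),
$$\nabla^2H_r(L)\succeq\mathcal I_j-\sum_{i\le j}\zeta_iA_i.\tag{8}$$
Condition on $L$. The matrices $A_i$ and $\mathcal I_i$ are functions of $\zeta_1,\dots,\zeta_{i-1}$, and $\zeta_i\sim\mathcal N(0,\tau_i)$ is independent of these. With $\theta=1/(2\kappa^2)$, define
$$S_i=\sum_{k\le i}\Big(\theta\zeta_kA_k-\frac{\theta^2\tau_k}2A_k\mathcal I_k^{-1}A_k\Big),\qquad\Psi(S,\mathcal I)=\operatorname{tr}\exp\big(\mathcal I^{-1/2}S\,\mathcal I^{-1/2}\big).$$

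We use the following consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $S$ and a random symmetric matrix $Z$,
$$\mathbb E\operatorname{tr}\exp(S+Z)\le\operatorname{tr}\exp(S+\log\mathbb Ee^Z).$$
For fixed symmetric $A$ we have $\log\mathbb Ee^{\theta\zeta_iA}=\theta^2\tau_iA^2/2$. Taking $A=\mathcal I_i^{-1/2}A_i\mathcal I_i^{-1/2}$ yields
$$\mathbb E\,\Psi(S_i,\mathcal I_i)\le\mathbb E\,\Psi(S_{i-1},\mathcal I_i).$$

Next, $\mathcal I_i\succeq\mathcal I_{i-1}$, so for every $u\ne0$,
$$\frac{u^\top Su}{u^\top\mathcal I_iu}\le\max\Big(0,\frac{u^\top Su}{u^\top\mathcal I_{i-1}u}\Big).$$
By the Courant–Fischer formula, the same inequality holds for each ordered eigenvalue. Hence $\Psi(S,\mathcal I_i)\le\Psi(S,\mathcal I_{i-1})+n$. Starting from $\Psi(0,\mathcal I_1)=n$, we obtain $\mathbb E\,\Psi(S_j,\mathcal I_j)\le nj\le nm$.

If $\nabla^2H_r(L)\not\succeq I/2$, then (8) and $\mathcal I_j\succeq I$ give a vector $u$ with $u^\top(\sum_i\zeta_iA_i)u>\frac12u^\top\mathcal I_ju$. By (2),
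$$\frac{u^\top S_ju}{u^\top\mathcal I_ju}>\frac\theta2-\frac{\theta^2\kappa^2}2=\frac1{8\kappa^2}.$$
Thus $\Psi(S_j,\mathcal I_j)>e^{1/(8\kappa^2)}$, and Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 2.4

**Exact samples suffice.** Put
$$b(v,l,l')=\partial_xg(v,l)-e(v,l)+\varsigma(v,l)\big(g(v,l)-g(v,l')\big).$$
Let $L^1,L^2,\dots$ be independent posterior samples given $V$. By (1), $b(V,L^1,L^2)$ has conditional mean $\mathcal B(V)$. Each pair $(V,L^i)$ has the law of $(V,L)$, so this variable has $L^4$ norm at most $4N^2$. Consequently $b(V,L^1,L^2)\,b(V,L^3,L^4)$ has mean $\mathcal R$ and second moment at most $256N^8$.

Take $k=\lceil512N^8/\varepsilon^3\rceil$. To estimate $\mathcal B(V)$ or $\mathcal C(V)$, average $k$ copies of $b$ or $e$ at the given $V$. To estimate $\mathcal R$, average $k$ copies of the product, each at a freshly simulated $V$. By Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $\varepsilon/2$.

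Each estimate uses at most $4k$ posterior samples. It is therefore enough to build a sampler whose expected total variation error is at most $(d+3)\delta$, where $\delta=\varepsilon/(8k(d+3))$.

**Adding the exempt variables.** Let $D$ be the set of exempt variables; we may assume $|D|=d$. Let $q(v,l)\le N^d$ be the product of their conditional densities, and factor the joint density as
$$p(v,l)=q(v,l)\,p_0(v,l).$$
For fixed $v_D$, the factor $p_0$ is the density of the model under $do(V_D=v_D)$. That model has no exempt variables and has curvature at most $\kappa$. Suppose that
$$N^2e^{-1/(8\kappa^2)}\le M^{-143}.\tag{9}$$
Theorem 2.5 and Proposition 2.6 then give a sampler for $p_0(l\mid v)$. Its total variation error $\eta(v)$ satisfies $\int\eta(v)p_0(v)\,dv_{D^c}\le1/M$ for every $v_D$.

Accept each proposal from this sampler with probability $q/N^d$. With exact proposals, an accepted point has law $p(l\mid v)$, and the acceptance rate is
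$$\alpha(v)=\frac{p(v)}{N^dp_0(v)}\le1.$$
Let $Q=[-N/\delta,N/\delta]^d$ and $\Omega=N^d\operatorname{vol}(Q)$. Markov's inequality gives $\mathbb P(V_D\notin Q)\le d\delta$. Integrating $p=\alpha N^dp_0$ gives
$$\mathbb P\big(V_D\in Q,\ \alpha(V)<\delta/\Omega\big)\le\delta,\qquad\mathbb E\big[\eta(V)\mathbf 1_{V_D\in Q}\big]\le\Omega/M.$$

Make $k'=\lceil\Omega/\delta^2\rceil$ proposals and return the first accepted one, or $0$ if there is none. When $\alpha\ge\delta/\Omega$, exact proposals are all rejected with probability at most $e^{-1/\delta}\le\delta$. The expected total variation error is thus at most $(d+2)\delta+k'\Omega/M$.

Choose $M=\lceil\max(N,M_0,k'\Omega/\delta)\rceil$. This is bounded by a power of $N/\varepsilon$ that depends only on $d$. So the total cost is polynomial, and (9) holds when $c$ is small enough. ∎

### A.4 Proof of Theorem 2.8

Choose $\gamma\in(0,1/2]$ with $(1+3\gamma^2)(1+\gamma)^2<2K^2$. In this proof, set
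$$n=\lfloor N/2\rfloor,\qquad\alpha=\frac{1+\gamma}{\sqrt{2\log n}},\qquad k=\lfloor n^{\gamma^4/10}\rfloor.$$
The latent variables are independent standard Gaussians $L_0,L_1,\dots,L_n$. The models are indexed by maps $\sigma:\{\pm1\}^k\to\{\pm1\}^k$. Each $U$ below is a fresh standard Gaussian, and all $o(1)$ terms are uniform in $\sigma$.

**First layer.** For $1\le i\le n$, let
$$O_i=\alpha L_i^2/2+U.$$
Call $i$ *flagged* if $O_i\ge(1+\gamma)/\alpha$. Select the first $k^3$ flagged indices, completing the list with the first unflagged ones if necessary. Split them into $k$ ordered groups of size $k^2$.

**Second layer.** For consecutive indices $i,i'$ in a group, let
$$O_{ii'}=\gamma\alpha L_iL_{i'}+U.$$
Define a unit vector $\theta_c$ supported on group $c$ as follows. Its first entry is $1/k$, and $\theta_{c,i'}=\theta_{c,i}\operatorname{sign}(O_{ii'})$. The vectors $\theta_1,\dots,\theta_k$ are orthonormal and depend only on observed variables.

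**Third layer.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For $s\in\{\pm1\}^k$, put
$$w_s(l)=\prod_{c=1}^k\chi\big(s_c\langle\theta_c,l\rangle/k\big).$$
These functions have disjoint supports. For $1\le c\le k$, let
$$O'_c=(\log n)\sum_s\sigma(s)_c\,w_s(L)+U.$$

**Treatment and outcome.** Let
$$X=L_0+U,\qquad Y=L_0\,\psi,\qquad\psi=\sum_ss_1w_s(L)\in[-1,1].$$
The treatment has no effect, and $(L_0,X)$ is independent of $(\psi,O)$. Since $\mathbb E[L_0\mid x]=x/2$,
$$\mathcal B(x,o)=\tfrac12\,\mathbb E[\psi\mid o].\tag{10}$$

**Curvature.** The squared Hessians of the first layer sum to at most $\alpha^2I$. Each index occurs in at most two equations of the second layer, so that layer contributes at most $2\gamma^2\alpha^2I$.

In the coordinates $\langle\theta_c,l\rangle$, each Hessian of the third layer is a $k\times k$ matrix with entries $O(k^{-2}\log n)$. Its norm is $O(k^{-1}\log n)$, so the $k$ squares contribute $O(k^{-1}\log^2n)=o(\alpha^2)$. For large $N$, therefore,
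$$\bar\kappa^2\le(1+3\gamma^2)\alpha^2\le K^2/\log N.$$
There are $n+1$ latent and $n+k^3+1$ observed variables. The first three derivatives of each $f_j$ are $O(1+|l|)$. Also $|g|\le|L_0|$, $\partial_xg=e=0$, and $\varsigma$ is standard Gaussian. So Assumption 2.2 holds.

**The first two layers succeed.** Call $i$ *large* if $L_i^2\ge\gamma/\alpha^2$. An index is flagged whenever $L_i^2\ge2\gamma/\alpha^2$ and its noise is at least $1/\alpha$. Hence
$$\mathbb P(i\text{ flagged})\ge e^{-(1/2+\gamma+o(1))/\alpha^2}=n^{-1+\gamma^2/(1+\gamma)^2-o(1)}.$$
The number of flagged indices is binomial with mean at least $n^{4\gamma^2/9-o(1)}$. It exceeds $k^3\le n^{3\gamma^4/10}$ with probability $1-o(1)$.

If $i$ is not large, then $y=\alpha^2L_i^2/2<\gamma/2$. The density of $L_i$, multiplied by the conditional probability of being flagged, is then at most
$$\exp\Big(-\frac{y+(1+\gamma-y)^2/2}{\alpha^2}\Big)=\exp\Big(-\frac{1/2+\gamma+(\gamma-y)^2/2}{\alpha^2}\Big).$$
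Integrating over an interval of length $O(1/\alpha)$ gives
$$\mathbb P(i\text{ not large}\mid i\text{ flagged})\le e^{-(\gamma^2/8-o(1))/\alpha^2}\le n^{-\gamma^2/9+o(1)}=o(k^{-3}).$$
So all selected indices are large with probability $1-o(1)$.

When they are, each signal in the second layer has magnitude at least $\gamma^2/\alpha$. The noise reverses its sign with probability at most $e^{-\gamma^4/(2\alpha^2)}\le n^{-4\gamma^4/9}=o(k^{-3})$.

Let $S_c$ be the sign of the first latent variable in group $c$. With probability $1-o(1)$, we conclude that $S_c\langle\theta_c,L\rangle\ge k\sqrt\gamma/\alpha\ge k$ for all $c$. On this event,
$$\psi=S_1,\qquad O'=(\log n)\,\sigma(S)+\text{noise}.\tag{11}$$

Given the magnitudes $|L_i|$ and the first layer, the signs of the $L_i$ are independent and uniform. The second layer depends on these signs only through consecutive products. Thus $S$ is uniform and independent of $X$ and the first two layers.

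Define the *ideal data* by taking the second equation in (11) as the definition of $O'$. They agree with the real data with probability $1-o(1)$, and they can be simulated from $\sigma(S)$ alone.

**Smoothness.** As written, the equations jump when an observed parent crosses a threshold used for flagging or for taking signs. Multiply the means in the second and third layers, and $\psi$, by smooth $[0,1]$-valued cutoffs in their observed parents. Let each cutoff vanish when some parent is within $n^{-3}$ of its threshold, and equal $1$ when all are at least $2n^{-3}$ away.

The equations are now smooth. The bound on $\bar\kappa$ and identity (10) are unchanged. The cutoffs all equal $1$ with probability $1-o(1)$, so (11) and the coupling with the ideal data remain valid.

**Proof of (1).** An evaluation at $(v,l)$ reveals at most one value of $\sigma$, namely its value at the sign pattern of $(\langle\theta_c,l\rangle)_c$.

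Let $\sigma$ be a permutation. With probability $1-o(1)$, every noise in the third layer is smaller than $\log n$ in absolute value. Then (11) gives $\psi=S_1=\sigma^{-1}(\operatorname{sign}O')_1$, which is a function of the data. By (10),
$$\mathbb E|2\mathcal B(V)-S_1|=o(1),\qquad\mathcal R=\tfrac14-o(1).\tag{12}$$
An algorithm for task (1), run on ideal data, therefore guesses $S_1$ with probability at least $2/3-o(1)$.

Now let the permutation $\sigma$ be uniformly random. Then $\sigma(S)$ is independent of $\sigma$, so $Q$ distinct queries hit $S$ with probability $Q2^{-k}$. If they all miss, $S$ is uniform among the unqueried points, and at most $2^{k-1}$ of these have the guessed first coordinate. The success probability is at most $1/2+Q2^{-k}$. This forces $Q\ge2^k/7$ for large $N$.

**Proof of (2).** Consider a second distribution on $\sigma$. Choose a uniformly random half of $\{\pm1\}^k$, and let $\sigma(1,\cdot)$ and $\sigma(-1,\cdot)$ be independent uniform bijections onto it.

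For each such $\sigma$, the bit $S_1$ is independent of the ideal data. By (11), $\mathbb E[\psi\,\phi(O)]=o(1)$ uniformly over functions with $|\phi|\le1$. Taking $\phi=\operatorname{sign}\mathcal B$ in (10) gives $\mathcal R=o(1)$. In view of (12), an algorithm for task (2) distinguishes this distribution from a uniform permutation with advantage at least $1/3$.

Under both distributions, a new answer that does not repeat an earlier one is uniform among the unseen values. Under the second, after $i$ distinct queries without a repetition, the next answer is a repetition with probability at most $i/(2^{k-1}-i)$. For $Q\le2^{k-2}$, the two transcripts can therefore be coupled to agree except with probability $Q^22^{1-k}$. This forces $Q\ge2^{k/2}/3$.

Both lower bounds exceed $\exp(N^a)$ for $a=\gamma^4/11$ and large $N$. ∎

**Proof of Remark 2.10.** If one-way permutations exist, then one exists with a hard-core predicate (Goldreich & Levin, 1989). This is an efficiently computable bit of $S$ that no polynomial-time algorithm predicts from $\sigma(S)$ with non-negligible advantage.

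Use this permutation as $\sigma$, and use the predicate in place of $s_1$ in the definition of $\psi$. At most one term of each sum over $s$ is nonzero, so all equations can be evaluated in polynomial time. The ideal data can be simulated from $\sigma(S)$, and $N$ is polynomial in $k$. By the argument for (12), a polynomial-time algorithm for the sign of the bias would predict the hard-core bit with probability $2/3-o(1)$, a contradiction. ∎
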